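# Communicating via Rollout Noise in Cooperative Partially Observable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent search (SPARTA; Lerer et al. 2020), agents interpret each other's moves by rerunning each other's Monte Carlo search with a shared random seed. The sampling error of this search has been treated as a pure loss. We ask what it communicates. When different histories use independent parts of the seed, the error is a code for the searcher's private information, and the usual belief update decodes it. In every game with public actions, teammates learn each other's observations once the noise outweighs the private information. For any fixed behavior, no designed code does better by more than a logarithmic term, which is one bit for two agents and a single deal. In a family of games with arbitrarily correlated hands, search with a well-chosen finite number of rollouts has regret about 1.008 times that of the globally optimal convention, and a sequential stopping rule reduces the factor to 1. In the same games, exact search gains almost nothing, and perfect imitation of the successful search can score almost the worst possible return.

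## Introduction

A card player who watches a partner make a close decision usually learns little, since the choice might have gone either way. Search agents are in a different position. In SPARTA (Lerer et al. 2020), a team agrees on a *blueprint* policy and improves it online using rollouts. To keep their beliefs exact, all agents rerun the acting agent's search, with the same seed, for every hand she might hold.

Suppose two of Alice's actions are nearly tied. Her rollouts favor the first for about half of her possible hands, and the second for the rest. Bob knows which half is which. When Alice moves, he crosses off half of her hands, although she was not trying to tell him anything. Each close decision publishes a one-bit hash of her private information at almost no cost.

This paper asks how much such noise communicates, and how it compares with a convention designed for the purpose. We first prove three results for general games. The noise reveals private information at the rate of its own entropy (Theorem 1). For fixed behavior, it is competitive with every code, with a sharp constant (Theorem 2). With $n$ rollouts per action, its price is at most $6/\sqrt n$ of the reward range per nat, which yields a guarantee in terms of the advantages seen with *pooled* information (Theorem 3).

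We then determine the value of search in a family of games in which signaling is costly (Theorem 4). The rollouts always assume that partners ignore signals. Even so, search comes within about 0.8% of the optimal regret. When each agent sees every hand but her own, as in Hanabi, it matches the rate of hat-coding. The gain disappears abruptly when the number of rollouts passes a critical value.

## Related Work

SPARTA is guaranteed to lose at most $2T\Delta|\mathcal A|/\sqrt N$ relative to the blueprint, for $T$ steps, reward range $\Delta$ and $N$ rollouts per step. Later methods improve scalability (Fickinger et al. 2021) or guarantee improvement for small step sizes (Sokota et al. 2024a). These guarantees compare search with the blueprint. The Bayesian Action Decoder (Foerster et al. 2019) uses a shared seed to sample deterministic partial policies, so that exploration does not blur beliefs. To our knowledge, the information carried by rollout error has not been analyzed.

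Deliberate communication through actions is well studied (Gossner, Hernández, and Neyman 2006; Cuff and Zhao 2011; Wu, Chen, and Gündüz 2025). MEME (Sokota et al. 2022; 2024b) embeds a message in a stochastic policy by repeated minimum entropy coupling. A single coupling can be computed to within one bit (Cicalese, Gargano, and Vaccaro 2019), but the guarantee for the repeated procedure is only that each step is greedy. Closest to us, Chen and Gündüz (2026) design encoders that use a shared seed to send a message while following a reference policy. It is therefore known that policy randomness can serve as a channel. We show that an existing search algorithm already supplies the encoder and decoder. Our comparison with all other codes covers whole games, any number of interacting agents, and private information that arrives during play.

Our tools come from source coding. Random binning underlies Slepian–Wolf coding (Slepian and Wolf 1973; Cover 1975), and the rate region in Theorem 4 is that of Csiszár and Narayan (2004). Classifying wrong histories by when they first diverge follows Draper, Chang, and Sahai (2014). Averaging the reciprocal posterior follows Yassaee, Aref, and Gohari (2013), and the form of Theorem 2 is modeled on competitive optimality (Cover 1991).

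## Background

We consider a finite Dec-POMDP with $m\ge2$ agents and $T$ timesteps. At timestep $t$, nature produces observations $o_t=(o_t^1,\dots,o_t^m)$. A prespecified agent $i_t$ then takes an action $a_t$, which everyone sees. The return lies in an interval of length $\Delta$. Logarithms are natural.

The *pooled history* is $z_t=(o_1,a_1,\dots,a_{t-1},o_t)$. Deleting the other agents' observations gives agent $j$'s action-observation history (AOH) $\tau_t^j$. After integrating out the hidden state, the law $c(o_t\mid z_{t-1},a_{t-1})$ does not depend on the policy. We write $c(z_t)$ for the product of these probabilities along $z_t$.

Let $\mathcal T$ be a set of $d$ timesteps outside of which all agents receive the same observation. One can always take $d=T$, and $d=1$ if cards are dealt only once. Put
$$L=(d+1)^{m-1}.$$

A *policy with shared randomness* draws $\omega$ independently of nature and then follows a deterministic joint policy indexed by $\omega$. Its *weight* $w(z)$ equals $c(z)$ if it prescribes every action in $z$, and $0$ otherwise. Given $\tau_t^j$ and $\omega$, agent $j$'s belief $B_t^j$ is proportional to $w$ on the histories consistent with $\tau_t^j$. For $r\le t$, her retrospective belief in the true prefix $z_r$ is $B_t^j(z_r)$.

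## Method

### Seeded Search

A policy is *seeded* if the action at the actor's AOH $h$ has the form
$$a_t=\phi_t(h,\omega_{<t},\omega_{t,h}).$$
The blocks $\omega_t=(\omega_{t,h})_h$ are independent across timesteps, and the entries of each block are pairwise independent. Dependence on $\omega_{<t}$ is unrestricted, so an agent may act on whatever she has already decoded.

SPARTA is seeded when the searches at different AOHs use different parts of the shared random stream. This includes its variants with a max range, retrospective belief updates, or adaptive allocation of rollouts. Lerer et al. do not specify how the stream is divided, and we discuss reuse of one stream below.

Let $p_t(\cdot\mid h)$ be the law of the action at $h$, given $\omega_{<t}$. The *noise* at timestep $t$ is
$$\ell_t=-\ln p_t(a_t\mid\tau_t^{i_t}).$$
It is zero whenever the outcome of search is certain.

### What the Noise Reveals

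Fix an observer $j$. A *cut* $s$ assigns a time $s_k\in\mathcal T\cup\{\infty\}$ to each agent $k\ne j$, so there are $L$ cuts. Let $J_u=\{k:s_k\le u\}$, and let $-J_u$ denote its complement. Along the true history, define
$$I_t(s)=-\sum_{u\le t}\ln c\big(o_u^{J_u}\mid o_u^{-J_u},z_{u-1},a_{u-1}\big),\qquad S_t(s)=\sum_{u<t:\ i_u\in J_u}\ell_u .$$
These are the private information received, and the noise emitted, by the agents past the cut. The *margin* is
$$G_{r,t}^j=\min\{S_t(s)-I_t(s): I_r(s)>0\},\qquad \min\emptyset=\infty.$$

Informally, a large margin means that agent $j$ knows everything that anyone observed up to time $r$.

**Theorem 1.** *For every seeded policy, all $r\le t$ and every $\gamma$,*
$$\mathbb E\big[1-B_t^j(z_r)\big]\le \Pr\big(G_{r,t}^j<\gamma\big)+Le^{-\gamma}.$$

The margin involves only the history actually played. No assumption is made about the action probabilities at other AOHs. All proofs are in the Appendix.

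### Comparison with Designed Codes

The agents could instead correlate their random choices deliberately, leaving their behavior unchanged while making it as informative as possible. This gains very little.

**Theorem 2.** *Consider a seeded policy whose action probabilities do not depend on earlier seeds. Let $\pi'$ be any policy with shared randomness that induces the same law of $z_t$. Let $B$ and $B'$ be agent $j$'s beliefs under the two policies. Couple the policies to have the same $z_t$, and to be conditionally independent given it. Then*
$$\mathbb E\left[\frac{B'(z_t)}{B(z_t)}\right]\le (d+1)^{m-1},$$
*and this constant is best possible for all $m$ and $d$. In particular,*
$$H(z_t\mid\tau_t^j,\omega)\le H(z_t\mid\tau_t^j,\omega')+(m-1)\ln(d+1).$$

The hypothesis holds for any stochastic blueprint sampled with seeds, and for single-agent search on a deterministic blueprint. With two agents and one deal, the gap is at most one bit, however long the game is.

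### Improvement Bound for Search

Let $\pi_b$ be a deterministic blueprint, with advantage $A(z,a)=Q_{\pi_b}(z,a)-V_{\pi_b}(z)$. A searching agent draws $n$ independent states from her belief and rolls out every action from each of them. She plays an action with the highest mean return. The set $\mathcal S$ of timesteps with search may depend on the actor's AOH and on earlier seeds. At other timesteps the blueprint is played. Call the resulting seeded policy $\pi_s$.

Fix times $0\le r(t)\le t$, and define
$$\Gamma_t=\max_a\mathbb E\big[A(z_t,a)\mid\tau_t^{i_t},z_{r(t)},\omega_{<t}\big]\ge0,\qquad \epsilon_t=\mathbb E\big[1-B_t^{i_t}(z_{r(t)})\big].$$
Thus $\Gamma_t$ is the best advantage the actor could find if she were told everyone's observations up to time $r(t)$. Theorem 1 bounds $\epsilon_t$.

**Theorem 3.**
$$V_{\pi_s}-V_{\pi_b}\ \ge\ \mathbb E\sum_{t\in\mathcal S}\Gamma_t-\Delta\sum_t\epsilon_t-\frac{6\Delta}{\sqrt n}\,\mathbb E\sum_t\ell_t .$$

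Taking $r(t)=0$ and using $\mathbb E\ell_t\le\ln|\mathcal A|$ recovers the bound of Lerer et al. up to a constant. In general, the team pays for noise entropy rather than for game length, and the same noise drives $\epsilon_t$ down.

## Benchmark Setup

To compare search with the best possible policy, we use games whose optimum can be determined. Fix a finitely supported random vector $X=(X^1,\dots,X^m)$ with $H(X\mid X^j)>0$ for every $j$. Also fix finitely supported laws $\mathcal F_g$ on $[-1,1]$, for $0<g\le1$, with mean $g$ and variance tending to $\sigma^2>0$ as $g\to0$. Biased $\pm1$ coins are an example.

The game has three stages.

1. **Deal.** Nature draws $K$ independent copies of $X$. Agent $k$ sees their $k$-th coordinates.
2. **Play.** In each round $t=1,\dots,M$, each agent in turn plays safe or gambles. Playing safe pays $0$. Gambling costs an independent hidden amount with law $\mathcal F_{t/M}$.
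3. **Call.** Nature publicly calls a uniformly random agent. She either passes or names the whole deal, winning $R$ if she is right and losing $R$ otherwise.

Payoffs are revealed only at the end. The blueprint plays safe and passes, so its value is $0$. Every gamble is a mistake in expectation, but gambles are the only means of signaling.

Let $\mathcal R$ be the set of $r\in\mathbb R_{\ge0}^m$ such that
$$\sum_{k\in J}r_k\ge H(X^J\mid X^{-J})\quad\text{for all nonempty }J\subsetneq[m].$$
Let $r^*\ne0$ be the point of $\mathcal R$ with least Euclidean norm, and put
$$C^*=\frac{3\|r^*\|^2K^2}{\pi^2M}.$$
We take limits with $K\to\infty$, $K=o(M)$, $R/C^*\to\infty$ and $\ln(R/C^*)=o(K)$. One example is $M=K^2$ and $R=M^2$.

### Estimating Action Values

Every agent searches at every turn, breaking ties in a fixed order. We consider two rules for the rounds of play.

**Fixed budget.** Agent $k$ uses $n_k$ rollouts per action. Define
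$$\lambda_k=\frac{\sigma M}{\sqrt{n_k}},\qquad \kappa=-\int_{-\infty}^{\infty}\Phi\ln\Phi,\qquad \nu_k=\lim\frac{\kappa\lambda_k}{K},\qquad \rho=\frac{\pi^2}{12\kappa^2},$$
where $\Phi$ is the normal distribution function. Numerically, $\kappa\approx0.9032$ and $\rho\approx1.0082$.

**Sequential stopping.** As in Wald's (1947) test, agent $k$ continues until one action's total return leads by at least $b_k$. Define
$$\lambda_k=\frac{\sigma^2M}{2b_k},\qquad \nu_k=\lim\frac{\pi^2\lambda_k}{6K},\qquad \rho=1.$$

We assume that the *noise rates* $\nu_k$ exist and are finite. At the call, any positive number of rollouts may be used.

## Results

We measure regret from the prize $R$.

**Theorem 4.**

*(a) Every joint policy, with or without shared randomness, has value at most $R-(1-o(1))C^*$.*

*(b) If $\sum_{k\in J}\nu_k>H(X^J\mid X^{-J})$ for every nonempty $J\subsetneq[m]$, then seeded multi-agent search has value*
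$$R-(\rho+o(1))\frac{3\|\nu\|^2K^2}{\pi^2M}.$$
*Hence suitable budgets or stopping levels achieve $R-(\rho+o(1))C^*$.*

*(c) If the reverse strict inequality holds for some $J$, then each agent outside $J$, when called, names the deal correctly with probability $o(1)$.*

*(d) Single-agent search, multi-agent search with exact action values, and multi-agent search with private seeds all have value at most $o(R)$.*

*(e) In case (b), let each agent independently imitate the exact law of her action given her AOH, averaged over seeds. The resulting policy has value at most $-(1-o(1))R$.*

Consider the information structure of Hanabi: the hands are independent, each has entropy $\eta K$, and every agent sees all hands but her own. The only nontrivial constraints are $\sum_{k\ne j}r_k\ge\eta$, so $r_k^*=\eta/(m-1)$. This is the rate of hat-coding (Cox et al. 2015), in which one announcement informs all $m-1$ partners at once. With a common budget $n$, the critical number of rollouts is
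$$n^*=\left(\frac{(m-1)\kappa\sigma M}{\eta K}\right)^2 .$$

| Policy | Value |
|---|---|
| Blueprint | $0$ |
| Single-agent search, exact values, or private seeds | $\le o(R)$ |
| Multi-agent search, $n\sim\theta n^*$, $\theta>1$ | $\le o(R)$ |
| Multi-agent search, $n\sim\theta n^*$, $0<\theta<1$ | $R-(\rho/\theta+o(1))C^*$, with $\rho\approx1.008$ |
| Multi-agent search, tuned sequential stopping | $R-(1+o(1))C^*$ |
| Optimal joint policy | $R-(1+o(1))C^*$ |
| Perfect imitation of successful search | $\le-(1-o(1))R$ |

*Table 1: Values when each agent sees every hand but her own.*

Part (e) concerns the proposal of Lerer et al. to distill search into a new blueprint. The imitator copies the searcher's confidence without the seed that justified it. When $R\gg M$, search attains almost the maximum return and its imitator almost the minimum. The problem does not arise for single-agent search, which is what they distilled, or when one fixed seed is used in all games.

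Reusing one stream at every AOH would make the noise in this benchmark identical across hands, and nothing would be revealed. A small change restores the effect. Give each gamble an independent cost for every private observation the actor could have, and charge only the actual one. If one stream samples this table identically at every AOH, different AOHs read independent entries, and Theorem 4 is unchanged.

## Conclusions

The shared seed in multi-agent search turns sampling error into a nearly optimal code. A one-step improvement procedure can therefore reach the global optimum in games where its exact version gains almost nothing. More rollouts can destroy this gain, and distillation can reverse it.

Our results are theoretical, and we have not measured the effect in Hanabi, where a threshold for leaving the blueprint would suppress much of the noise. Decoding still requires the range enumeration of SPARTA, which is exponential in $K$ in our benchmark. Theorems 1 and 3 allow agents to act on what they have decoded, whereas Theorem 2 does not. Finding the right comparison for that case remains open.

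## Appendix

### Proof of Theorem 1

Let $C_s(z_t)$ be the set of histories $z'$ that have the same AOH for $j$ as $z_t$ and satisfy the following for every $k\ne j$. If $s_k\le t$, agent $k$'s observations in $z'$ and $z_t$ first differ at time $s_k$. If $s_k>t$, they do not differ. Every history that $j$ considers possible lies in one of these sets. Define
$$W_t(s)=\sum_{z'\in C_s(z_t)}\frac{w(z')}{c(z_t)}.$$

**Lemma 1.** $\mathbb E\big[W_t(s)e^{S_t(s)-I_t(s)}\big]\le1$.

*Proof.* The expression equals $1$ at the empty history. We show that its conditional mean increases at neither an action nor an observation.

*Actions.* Condition on $z_t$ and $\omega_{<t}$. Let $h$ and $h'$ be the actor's AOHs in $z_t$ and in $z'\in C_s(z_t)$. The weight of $z'$ is retained exactly when the action at $h'$ equals $a_t$.

If $i_t\notin J_t$, then $h'=h$ and nothing changes. Otherwise $h'\ne h$, and $S$ increases by $\ell_t$. By pairwise independence, the mean multiplier of the term for $z'$ is
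$$\sum_{a:\,p_t(a\mid h)>0}p_t(a\mid h)\,p_t(a\mid h')\,\frac1{p_t(a\mid h)}\le1 .$$

*Observations.* Condition on $z_t$ and $\omega_{\le t}$, and write $J=J_{t+1}$ and $o=o_{t+1}$. Each member of $C_s(z_{t+1})$ extends some $z'\in C_s(z_t)$ by $a_t$ and an observation that agrees with $o$ outside $J$. Summing over extensions and including the change in $I$, the term for $z'$ is multiplied by at most
$$\frac{c(o^{-J}\mid z',a_t)}{c(o\mid z_t,a_t)}\;c(o^J\mid o^{-J},z_t,a_t)=\frac{c(o^{-J}\mid z',a_t)}{c(o^{-J}\mid z_t,a_t)}.$$
This likelihood ratio has mean at most $1$. ∎

Suppose $z'\in C_s(z_t)$ has positive weight and first differs from $z_t$ at a time $u\le r$. Then $u=\min_k s_k$. Given the common past and $o_u^{-J_u}$, two values of $o_u^{J_u}$ have positive probability, so $I_r(s)>0$. The true history has weight $c(z_t)$, and therefore
$$1-B_t^j(z_r)\le\sum_{s:\,I_r(s)>0}W_t(s)\le e^{-G_{r,t}^j}\sum_sW_t(s)e^{S_t(s)-I_t(s)}.$$
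The last sum has mean at most $L$. Use this bound when $G_{r,t}^j\ge\gamma$, and the bound $1$ otherwise. ∎

### Proof of Theorem 2

Fix $t$ and a cut $s$, and let $U=\{u<t:i_u\in J_u\}$. Let the *view* $y_s(z)$ be $z$ with $o_u^{J_u}$ erased at every time $u$. For any behavioral joint policy $p$, define
$$q_s(y)=\sum_{z':\,y_s(z')=y}c(z')\prod_{u\in U}p_u(a_u\mid h'_u),\qquad \Lambda_s(z)=\frac{q_s(y_s(z))}{c(z)},$$
where $h'_u$ is the actor's AOH in $z'$.

**Lemma 2.** *For every $p$ and every policy $\pi'$ with shared randomness, $\mathbb E_{\pi'}[B'(z_t)\Lambda_s(z_t)]\le1$. No relation between $p$ and $\pi'$ is required.*

*Proof.* Condition on the shared randomness, so that $\pi'$ is deterministic, and let $P'$ be its law. The view contains agent $j$'s AOH, so $B'(z)\le c(z)/P'(y_s(z))$. The expectation is thus at most
$$\sum_{y:\,P'(y)>0}q_s(y).$$
Consider the hybrid policy that follows $p$ at timesteps in $U$ and $\pi'$ elsewhere. Outside $U$, the actor's AOH is part of the view. If $P'(y)>0$, then in every history with view $y$, the actions outside $U$ are those prescribed by $\pi'$. Hence $q_s(y)$ is exactly the probability of $y$ under the hybrid, and the sum is at most $1$. ∎

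Now let $p$ be the action probabilities of the seeded policy. Take $z'\in C_s(z)$. The actor's AOHs in $z$ and $z'$ differ exactly at the timesteps in $U$. Revealing the seed blocks in order, pairwise independence gives
$$\Pr\big(w(z')=c(z')\mid z_t=z\big)=\prod_{u\in U}p_u(a_u\mid h'_u)$$
whenever $c(z')>0$. Also, $1/B(z)$ is the sum of $w(z')/c(z)$ over the histories consistent with $j$'s AOH. Every member of $C_s(z)$ has view $y_s(z)$, so
$$\mathbb E\big[1/B(z_t)\mid z_t=z\big]\le\sum_s\Lambda_s(z).$$
Conditional independence and Lemma 2 give $\mathbb E[B'/B]\le L$. Jensen's inequality then gives $\mathbb E\ln(1/B)-\mathbb E\ln(1/B')\le\ln L$, which is the entropy bound.

For sharpness, consider $d$ rounds. In each round, the $m-1$ agents other than $j$ simultaneously receive independent uniform private symbols in $\mathbb Z_b$. Each then plays a uniform element of $\mathbb Z_b$. Adding a shared one-time pad to each symbol produces this behavior with $B'=1$ at the end.

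Under seeding, each sender has $(b-1)b^{d-u}$ wrong symbol sequences that first differ in round $u$. Each survives with probability $b^{-(d-u+1)}$. The survival probabilities multiply across senders, so
$$\mathbb E[1/B]=\big(1+d(1-1/b)\big)^{m-1},$$
which tends to $L$ as $b\to\infty$. ∎

*Remark.* Suppose that one sender holds a uniform message, and that $p$ and the public dynamics ignore it. Then each $\Lambda_s$ depends only on the public history. Coupling on that history, the same proof gives the one-bit bound against every code that preserves merely the law of public play. This class includes MEME.

### Proof of Theorem 3

**Lemma 3.** *Draw $n$ i.i.d. vectors of returns, with entries in an interval of length $\Delta$, and choose an action with the highest empirical mean. Let $p_a$ be the probability of choosing $a$, and let $g_a$ be its true gap to the best action. Then $\sum_ap_ag_a\le6\Delta H(p)/\sqrt n$.*

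*Proof.* Scale so that $\Delta=1$, and fix $a$ with $g_a>0$. Let $Y$ be the total return of the best action minus that of $a$. It is a sum of $n$ independent terms in $[-1,1]$, it has mean $\mu=ng_a$, and $p_a\le\Pr(Y\le0)$.

Hoeffding's inequality gives $p_a\le e^{-ng_a^2/2}$. If $0<p_a\le1/2$, it follows that
$$g_a\le\sqrt{\frac{2\ln(1/p_a)}{n}}\le\sqrt{\frac2{n\ln2}}\;\ln\frac1{p_a}.$$
These actions contribute at most $1.7H(p)/\sqrt n$ in total.

At most one action has $p_a>1/2$. For it we use the fourth moment method (Berger 1997). Let $v=\operatorname{Var}Y$, so that $0<v\le n$ and $\mathbb E(Y-\mu)^4\le3v^2+4v$. Hölder's inequality gives $\mathbb E|Y-\mu|\ge v/\sqrt{3v+4}$. Hence
$$\mathbb EY^+\ge\max\Big\{\mu,\ \frac{v}{2\sqrt{7n}}\Big\}.$$
By Cauchy–Schwarz,
$$1-p_a\ge\Pr(Y>0)\ge\frac{(\mathbb EY^+)^2}{v+\mu^2}\ge\frac{\mu}{2\sqrt{7n}+\mu}.$$
Rearranging gives $p_ag_a\le2\sqrt7\,(1-p_a)/\sqrt n$. Concavity of binary entropy gives $H(p)\ge2(1-p_a)\ln2$. This action therefore contributes at most $3.9H(p)/\sqrt n$. ∎

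Telescoping the blueprint values gives $V_{\pi_s}-V_{\pi_b}=\mathbb E\sum_{t\in\mathcal S}A(z_t,a_t)$.

At a timestep with search, condition on the actor's AOH and $\omega_{<t}$. Let $\bar A(a)$ be the conditional mean of $A(z_t,a)$. The fresh seed is independent of $z_t$, and $\ell_t$ has conditional mean $H(p_t)$. By Lemma 3, the conditional mean of $A(z_t,a_t)$ is at least
$$\max_a\bar A(a)-6\Delta H(p_t)/\sqrt n .$$

Consider the action that is best given the most probable value of $z_{r(t)}$. Given any other value, it falls short of $\Gamma_t$ by at most $\Delta$. The total probability of the other values is at most the conditional mean of $1-B_t^{i_t}(z_{r(t)})$. Thus $\max_a\bar A(a)$ is at least the conditional mean of
$$\Gamma_t-\Delta\big(1-B_t^{i_t}(z_{r(t)})\big).$$
Taking expectations and summing over $t$ completes the proof. ∎

### Proof of Theorem 4

**The noise of search.** In round $t$, the two rollouts from a sampled state differ only by the cost $D$ of the current gamble. No one has observed $D$, so it is sampled from $\mathcal F_g$ with $g=t/M$. Agent $k$ therefore gambles with a probability $p_{t,k}$ that depends on neither her AOH nor earlier seeds. The actions actually played are independent of each other and of the deal.

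Let $S_k=\sum_t\ell_{t,k}$ be agent $k$'s total noise, and let $\mathrm{cost}_k$ be the sum of $t/M$ over the rounds in which she gambles.

**Lemma 4.** *Under either rule, $\mathbb ES_k=(\nu_k+o(1))K$ and $\sum_t\mathbb E\ell_{t,k}^2=O(K)$. If $\nu_k>0$, then*
$$\mathbb E\,\mathrm{cost}_k=(\rho+o(1))\frac{3\nu_k^2K^2}{\pi^2M}.$$

*Proof.* Drop the index $k$. For a fixed budget, Hoeffding's inequality gives $p_t\le e^{-\sigma^2t^2/(2\lambda^2)}$. For sequential stopping, Hoeffding's lemma gives $\mathbb Ee^{-2gD}\le1$. The maximal inequality for nonnegative supermartingales then gives $p_t\le e^{-2gb}=e^{-\sigma^2t/\lambda}$.

Both $\mathbb E\ell_t$ and $\mathbb E\ell_t^2$ are at most a constant times $\sqrt{p_t}$, so their sums are $O(\lambda)$. This proves the second claim, and also the first when $\nu=0$.

Now let $\nu>0$, so that $\lambda=\Theta(K)=o(M)$. Fix $y>0$ and put $t=\lceil y\lambda\rceil$, so that $g\to0$.

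For a fixed budget, $n\to\infty$ and $g\sqrt n/\sigma\to y$. The Berry–Esseen theorem gives $p_t\to\psi(y):=\Phi(-y)$.

For sequential stopping, expand
$$\ln\mathbb Ee^{-\theta D}=-\theta g+\tfrac12\theta^2\operatorname{Var}D+O(\theta^3).$$
This has a root $\theta=(2+o(1))g/\sigma^2$, for which $\theta\to0$ and $\theta b\to y$. The overshoot at stopping is at most $1$, so optional stopping gives
$$p_te^{y}+(1-p_t)e^{-y}\to1 .$$
Hence $p_t\to\psi(y):=1/(1+e^y)$.

Write $H_2$ for binary entropy. The tail bounds justify dominated convergence, which yields
$$\mathbb ES\sim\lambda\int_0^\infty H_2(\psi(y))\,dy,\qquad \mathbb E\,\mathrm{cost}\sim\frac{\lambda^2}{M}\int_0^\infty y\,\psi(y)\,dy .$$
The two integrals equal $\kappa$ and $1/4$ for a fixed budget. They equal $\pi^2/6$ and $\pi^2/12$ for sequential stopping. Substituting the definition of $\nu$ proves the lemma. ∎

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, a Chernoff bound gives, for each fixed $\varepsilon>0$,
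$$\Pr(S_k\le\mathbb ES_k-\varepsilon K)\le\exp\Big(-\frac{\varepsilon^2K^2}{2\sum_t\mathbb E\ell_{t,k}^2}\Big)=e^{-\Omega(K)}.\tag{1}$$
Chebyshev's inequality also gives $S_k/K\to\nu_k$ in probability.

In this game $d=1$, so a cut for observer $j$ is a set $J\not\ni j$. Its private information $I(J)$ is a sum of $K$ bounded i.i.d. terms with mean $H(X^J\mid X^{-J})$. Write $B^j$ for agent $j$'s belief in the true deal after the last round. The call is independent of everything before it.

**Part (b).** By (1) and Hoeffding's inequality for $I(J)$, there is $\varepsilon>0$ such that every margin exceeds $\varepsilon K$ with probability $1-e^{-\Omega(K)}$. Theorem 1 gives $\mathbb E[1-B^j]=e^{-\Omega(K)}$.

The called agent names the true deal whenever it makes up more than half of her samples. By Markov's inequality, this fails with probability at most $2\mathbb E[1-B^j]$. The call is therefore worth at least $R-4Re^{-\Omega(K)}=R-o(C^*)$, and at most $R$. Subtracting the costs in Lemma 4 gives the formula. For the last claim, take $\nu=r^*+\varepsilon\mathbf 1$ and let $\varepsilon\to0$ sufficiently slowly.

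**Part (c).** For any reference policy $p$ that ignores the deal,
$$\Lambda_J=\exp\Big(I(J)-\sum_{k\in J}\hat S_k\Big),\tag{2}$$
where $\hat S_k$ is the negative log probability of agent $k$'s actions under $p$. Take $p$ to be the action probabilities of search, so that $\hat S_k=S_k$. Then $\Lambda_J\to\infty$ in probability, and Lemma 2 forces $B^j\to0$ in probability for each $j\notin J$. For every $x>0$, any guess is correct with probability at most $\Pr(B^j>x)+x$. This proves the claim.

**Part (a).** The hidden costs are independent of the actions. So any policy has value at most
$$R\Pr(\text{the deal is named correctly})-\mathbb E\sum_k\mathrm{cost}_k .$$
We may assume that its value is at least $R-C^*$. Each agent then fails, when called, with probability at most $mC^*/R=o(1)$. A guess with posterior at most $1/2$ is at least as likely to be wrong as right. Hence $\Pr(B^j\le1/2)=o(1)$ for every $j$.

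Choose the reference policy in which agent $k$ gambles in round $t$ with probability $1/(1+e^{t/\mu_k})$. Here $\mu_k=6r_k^*K/\pi^2$ if $r_k^*>0$, and $\mu_k=K$ otherwise. Then
$$\hat S_k=\frac M{\mu_k}\mathrm{cost}_k+\sum_{t=1}^M\ln(1+e^{-t/\mu_k})\le\frac M{\mu_k}\mathrm{cost}_k+\frac{\pi^2\mu_k}{12}.$$
Multiplying by $r_k^*/K$ and summing gives
$$\big\langle r^*,\hat S/K\big\rangle\le\frac{\pi^2M}{6K^2}\sum_k\mathrm{cost}_k+\frac{\|r^*\|^2}2 .\tag{3}$$

Fix $\varepsilon>0$. For each nonempty $J\subsetneq[m]$, choose $j\notin J$. Lemma 2 and Markov's inequality give
$$\Pr\big(B^j>\tfrac12,\ \Lambda_J\ge e^{\varepsilon K/2}\big)\le2e^{-\varepsilon K/2}.$$
By (2) and the law of large numbers, $\hat S/K+\varepsilon\mathbf 1\in\mathcal R$ with probability $1-o(1)$.

The set $\mathcal R$ is convex and $r^*$ is its point of least norm, so $\langle r^*,r\rangle\ge\|r^*\|^2$ for all $r\in\mathcal R$. Combining this with (3), with probability $1-o(1)$,
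$$\sum_k\mathrm{cost}_k\ge\frac{3K^2}{\pi^2M}\big(\|r^*\|^2-2\varepsilon\|r^*\|_1\big).$$
Costs are nonnegative and $\varepsilon$ is arbitrary, so the expected total cost is at least $(1-o(1))C^*$.

**Part (d).** With exact values, no one gambles. With private seeds, the other agents' actions are independent of the deal. In single-agent search, the other agents always play safe and pass. In each case, an agent $j$ who might name the deal has learned nothing beyond her initial observation. Her belief in the true deal is $e^{-I([m]\setminus\{j\})}$, which tends to $0$ in probability. She is correct with probability $o(1)$, and gambles have nonpositive expected payoff.

**Part (e).** The imitators gamble with the probabilities $p_{t,k}$, independently of the deal. The called agent's AOH therefore has the same law as under search, and she names some deal with probability $1-o(1)$. She now has no seed to decode, so as in (d) she is correct with probability $o(1)$. The value is at most $-(1-o(1))R$. ∎
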